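# A short proof that the pyramidal tour minimizes the Monge cost of all pairs within distance k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ elements be placed on a cycle, and let every pair at most $k$ steps apart be charged once, according to a Monge cost matrix. The symmetric pyramidal tour is known to minimize the total charge. For $k<n/2$ and symmetric costs this Quadratic Assignment Problem (QAP) is the sum of the $j$-distance Traveling Salesman Problems (TSPs), $1\le j\le k$, which Emanuel, Wimer and Wolansky studied for VLSI buses. We give a short, self-contained proof, consisting of one counting lemma and one telescoping identity. It needs no exchange argument and no auxiliary minimization. We also determine exactly which weighted sums of $j$-distance TSPs the pyramidal tour minimizes for all symmetric cost functions with negative mixed derivative.

*Keywords:* Quadratic assignment problem; Traveling salesman problem; Monge matrix; Pyramidal tour; Powers of cycles

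## 1. Introduction

This paper gives a simpler proof of the main theorem of Emanuel, Wimer and Wolansky [4, Theorem 2]. We first recall the problem and then describe the known ways of solving it.

### 1.1. Ordering elements that interact up to distance k

The wires of a VLSI bus are coupled to wires several positions away. In [4] the search for their best order is modeled as follows. Elements $1,\dots,n$, where $n\ge3$, carry parameters $0\le r_1\le\dots\le r_n$. The cost of a pair is $c_{uv}=f(r_u,r_v)$. We call $f$ *admissible* if it is symmetric, twice differentiable on $x,y\ge 0$, and satisfies $\partial^2f/\partial x\partial y<0$.

A *tour* $\pi=\langle i_1,\dots,i_n\rangle$ is a cyclic order of the elements, taken up to rotation and reversal. With indices modulo $n$, its $j$-distance TSP cost and the sum of the first $k$ such costs are

$$T_j(\pi)=\sum_{s=1}^n c_{i_s i_{s+j}},\qquad F_k(\pi)=\sum_{j=1}^kT_j(\pi).\tag{1.1}$$

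Two distinct elements are *neighbors* if they are at most $k$ steps apart along the tour, in either direction. Summing over ordered pairs, put

$$S_k(\pi)=\sum_{(u,v)\text{ neighbors in }\pi}c_{uv}.\tag{1.2}$$

For symmetric costs and $k<n/2$ we have $S_k=2F_k$.

The *Symmetric Pyramidal Tour Permutation* (SPTP) is $\pi^*=\langle1,3,5,\dots,6,4,2\rangle$. Its consecutive pairs are $\{1,2\}$, $\{n-1,n\}$ and all $\{u,u+2\}$. Two properties can be read off this list:

- the relabeling $u\mapsto n+1-u$ maps $\pi^*$ to itself;
- deleting element 1 leaves the SPTP of $2,\dots,n$.

Theorem 2 of [4] says that $\pi^*$ solves the QAP given by the sum of the distances $1,\dots,k$. We prove that $\pi^*$ minimizes $S_k$ for every $k$, and hence minimizes $F_k$ for $k<n/2$. For larger $k$ the sum $F_k$ charges some pairs twice. The statement must then be read with each pair charged once, as in the base case of the proof in [4]. Section 3 shows that it fails for $F_k$ itself when $n/2\le k\le n-2$.

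### 1.2. Proving that the pyramidal tour is optimal

The case $k=1$ is due to Supnick [10]. As noted in [3, 4], the general case also follows from a broader theorem of Burkard, Çela, Rote and Woeginger [2]. They decompose the cost matrix into 0–1 matrices, which leaves a rearrangement inequality in the tradition of Hardy, Littlewood and Pólya [6, Chapter X]. A standard short route to such inequalities is polarization [1, 8]. It compares a tour with its mirror images, checks that sorting all mirror pairs does not raise the cost, and shows that repeated sorting ends at $\pi^*$. Ivanisvili and Zhang [7] treat a related inequality for cyclic window sums through a Lipschitz bound and majorization.

The proof in [4] deletes the smallest element and applies induction. The deletion changes the cost by a function of $2k$ elements, which must then be minimized. A monotonicity argument selects these elements, and an exchange argument determines how they are paired. The inductions in [3], for Kalmanson-type matrices, and in [9], for cyclic products, likewise require an auxiliary optimization.

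We take the 0–1 decomposition from [2] and the deletion step from [4]. The closest precedent for our counting lemma is due to Feghali and Lucke [5], who use vertex deletion to find the minimum bisection of a power of a cycle. This is the case of two complementary classes whose sizes differ by at most one. Vasilev [11] treats complementary classes of any sizes by an exchange argument.

The point added here is that, once the costs are decomposed, each 0–1 problem may choose *from which end to delete*. Such a problem counts neighbor pairs between a class of small elements and a class of large ones, which may overlap or leave a gap. Deleting the extreme element of the larger class never increases the count, and in $\pi^*$ it does not change the count at all. Nothing is left to optimize.

Section 2 proves this lemma. Section 3 deduces the main theorem and then discusses weights. No result from the literature is used.

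## 2. The minimization of a 0–1 special case

Fix $k\ge1$, and let $0\le a,b\le n$. Call the $a$ smallest elements *low* and the $b$ largest elements *high*. An element may be both or neither. Let $N_{a,b}(\pi)$ be the number of ordered pairs $(u,v)$ of neighbors in $\pi$ with $u$ low and $v$ high.

**Lemma 1.** *Every tour $\pi$ satisfies $N_{a,b}(\pi)\ge N_{a,b}(\pi^*)$.*

**Proof.** We use induction on $n$. The relabeling $u\mapsto n+1-u$ fixes $\pi^*$ and interchanges the roles of $a$ and $b$, so we may assume $a\ge b$. If $n\le2k+1$, all pairs are neighbors and the count does not depend on the tour. The same is true if $b=0$ or $b=n$, when the count is $0$ or $2kn$. So let $n\ge2k+2$ and $0<b<n$. Then element 1 is low and not high.

Delete 1 from $\pi$ to obtain a tour $\pi'$, in which the other elements keep their status. An element $v$ keeps its neighbors, with one exception: if 1 was a neighbor of $v$, it is replaced by the element $v'$ lying $k+1$ steps from $v$ in the direction of 1. Since 1 is low, the number of low neighbors of a high element cannot grow. Hence

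$$N_{a,b}(\pi)\ge N_{a-1,b}(\pi'),$$

with equality if $v'$ is low for every high neighbor $v$ of 1.

In $\pi^*=\langle\dots,5,3,1,2,4,\dots\rangle$ the elements $i$ steps from 1 are $2i$ on one side and $2i+1$ on the other, so $v'=2k+3-v$. If $v$ is high, then $v\ge n-b+1$, and therefore

$$v'\le 2k+2-n+b\le b\le a.$$

Thus $v'$ is low, and equality holds for $\pi^*$. Since $(\pi^*)'$ is the SPTP of $2,\dots,n$, the induction hypothesis gives

$$N_{a,b}(\pi)\ge N_{a-1,b}(\pi')\ge N_{a-1,b}\big((\pi^*)'\big)=N_{a,b}(\pi^*).\qquad\square$$

## 3. The QAP as a sum of 0–1 problems

A real matrix $(c_{uv})$ is a *Monge matrix* if

$$\delta_{pq}:=c_{p,q+1}+c_{p+1,q}-c_{pq}-c_{p+1,q+1}\ge0,\qquad1\le p,q<n.\tag{3.1}$$

An admissible $f$ yields a symmetric Monge matrix. Indeed, two applications of the mean value theorem give $\delta_{pq}=-(r_{p+1}-r_p)(r_{q+1}-r_q)\,\partial^2f/\partial x\partial y$, with the derivative taken at an intermediate point.

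**Theorem 1.** *For every Monge matrix and every $k\ge1$, the SPTP minimizes $S_k$. In particular, if $f$ is admissible and $k<n/2$, it minimizes $F_k$.*

**Proof.** Summing (3.1) telescopes to

$$c_{uv}=c_{u1}+c_{nv}-c_{n1}+\sum_{p=u}^{n-1}\sum_{q=1}^{v-1}\delta_{pq}.\tag{3.2}$$

Add (3.2) over all ordered pairs $(u,v)$ of neighbors. In every tour each element has $\min\{2k,n-1\}$ neighbors, so the first three terms contribute a constant $K$ independent of the tour. The term $\delta_{pq}$ occurs once for each pair with $u\le p$ and $v>q$. Hence

$$S_k(\pi)=K+\sum_{p,q=1}^{n-1}\delta_{pq}\,N_{p,n-q}(\pi).\tag{3.3}$$

The coefficients are nonnegative, and by Lemma 1 the SPTP minimizes every count. $\square$

This completes the proof of the main theorem. We turn to the weighted sums, which are also considered in [4]:

$$F(\pi)=\sum_{j=1}^{n-1}\alpha_jT_j(\pi).\tag{3.4}$$

Let $h=\lfloor n/2\rfloor$. For symmetric costs, an unordered pair at cyclic distance $d\le h$ receives in (3.4) the total weight $w_d=\alpha_d+\alpha_{n-d}$.

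**Theorem 2.** *The SPTP minimizes (3.4) for all admissible $f$ and all $0\le r_1\le\dots\le r_n$ if and only if $w_1\ge w_2\ge\dots\ge w_h$.*

**Proof.** Comparing the weight of each pair on the two sides gives

$$2F=w_hS_h+\sum_{k=1}^{h-1}(w_k-w_{k+1})S_k.$$

The sum $S_h$ contains all pairs and is constant. Sufficiency therefore follows from Theorem 1.

Conversely, suppose $w_d<w_{d+1}$ for some $d<h$. Take $r_u=u$ and $f(x,y)=\varphi(x)\psi(y)+\varphi(y)\psi(x)$, where $\varphi,\psi$ are smooth and $\varphi'<0<\psi'$. This $f$ is admissible. The values of $\varphi$ and $\psi$ at $1,\dots,n$ can be made arbitrarily close to the indicators of $\{1\}$ and $\{2d+2,\dots,n\}$, respectively. In the limit, $F$ is the total weight of the pairs $\{1,v\}$ with $v\ge2d+2$.

In $\pi^*$ the elements $2d+1$ and $2d+2$ lie at distances $d$ and $d+1$ from 1. Swapping them lowers the limiting cost by $w_{d+1}-w_d>0$. Hence $\pi^*$ is not optimal for $\varphi,\psi$ close enough to the limit. $\square$

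Theorem 2 covers decreasing coupling coefficients $\alpha_1\ge\dots\ge\alpha_k\ge0$ with $k<n/2$ and $\alpha_j=0$ for $j>k$, since then $w_d=\alpha_d$.

It also shows that the restrictions we made cannot be dropped. The sum $F_{n-1}$ is constant, while for $n/2\le k\le n-2$ the sum $F_k$ has $w_1=1<2=w_h$. The extension to arbitrary $\alpha_j\ge0$, asserted at the end of Section 3 of [4], fails as well. One example illustrates both failures. Let $n=4$, $r_u=u$ and $f(x,y)=-xy$. The SPTP $\langle1,3,4,2\rangle$ has $F_2=-45$ and $T_2=-20$, whereas $\langle1,3,2,4\rangle$ has $F_2=-49$ and $T_2=-28$.

## 4. Conclusions and further research

The optimality of the SPTP for Monge costs within distance $k$ reduces, through (3.2), to counting neighbor pairs between low and high elements. Deleting the extreme element of the larger class cannot increase this count in any tour, and leaves it unchanged in the SPTP.

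The inequality in this step uses only that a deleted neighbor is replaced by at most one new neighbor. It would be interesting to find other families of interconnection graphs with such a deletion rule, together with an arrangement for which equality holds. The mesh networks proposed for study in [4] are a natural case to examine.
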